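# Sequential Learning of Constrained Classifiers at the Rate of a Single Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured outputs are often predicted by classifiers that are trained one after another, each guided by its predecessors through constraints on the outputs. The error bound of Roth, Small and Titov charges the $t$-th classifier for everything learned before it. With $n$ examples and weight vectors of norm $r$, its complexity term is of order $r\sqrt{t/n}$. We give a sequential learner for which this term is $r/\sqrt n+r^2\sqrt t/n$, up to logarithmic factors, for arbitrary constraints and in any dimension. Wherever the earlier bound is non-trivial, this is the rate of a single classifier. We show that the original learner cannot achieve such a bound and that our guarantee is optimal among sequential learners up to logarithmic factors. For fixed $r$, it is optimal in the same sense among all learners.

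## 1 INTRODUCTION

A structured prediction task usually consists of many small decisions which must agree with one another. In information extraction, for example, the relation *lives in* can hold only between a person and a location, so a good entity classifier settles much of the relation problem. The classifiers for such sub-problems can be trained independently or jointly (Punyakanok et al., 2005). Roth, Small and Titov (2009) proposed sequential learning (SL), in which each classifier is trained under the constraints while its predecessors are held fixed.

Their main theorem bounds the error of the $t$-th classifier by a margin loss plus a term of order $\sqrt{(r_1^2+\dots+r_t^2)\ln n/n}$, where $r_j$ is the norm of the $j$-th weight vector times the radius of its features. An independent classifier pays only for $r_t^2$ (Zhang, 2002). Help from the earlier classifiers thus appears to be expensive, and the last classifier pays as much as a joint model.

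In this paper we show that this price can be avoided. We give an SL algorithm whose complexity term, up to logarithmic factors, is
$$\frac{r_t}{\sqrt n}+\frac{\sqrt{r_1^4+\dots+r_t^4}}{n}.$$
The margin loss keeps the coefficient one, and the earlier classifiers enter only at order $1/n$. The algorithm trains with noise, so that reuse distorts the training set by at most a constant factor. It then removes the distortion by reweighting the examples.

Margin bounds have been sharpened since 2009 for structured outputs (Cortes et al., 2016; Mustafa et al., 2021), for aggregations of linear functions (Attias and Kontorovich, 2024) and, to the optimal rate, for one halfspace (Larsen and Schalburg, 2025). Bounds that hold for all weight vectors cannot remove the sum, however. We show that the original SL Perceptron actually incurs it.

Our approach belongs to adaptive data analysis (Dwork et al., 2015). Bassily et al. (2016) answer $T$ adaptive statistical queries to accuracy $\alpha$ from $\tilde O(\sqrt T/\alpha^2)$ examples. Combining their method with a private margin learner (Bassily et al., 2022) suggests the weaker rate $rT^{1/4}/\sqrt n$ for $T$ classifiers. The closest work is that of Gribelyuk et al. (2026), who address whether $\tilde O(\sqrt T/\alpha+1/\alpha^2)$ examples suffice for statistical queries. We claim neither this two-term shape nor the idea, from their line of work on robust streaming, of learning a correction from the objections of a checker. A result for statistical queries does not directly give ours, because each stage here minimizes a non-convex loss over a whole class.

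Several other ingredients are borrowed. The reweighting is in the spirit of private multiplicative weights (Hardt and Rothblum, 2010) and the dense model theorem (Reingold et al., 2008). We use the exponential mechanism (McSherry and Talwar, 2007), charge it only for rare outcomes (Cohen and Lyu, 2023), and compose Rényi divergences (Bun and Steinke, 2016). Conditioning on the transcript follows Jung et al. (2020), and Gaussian smoothing follows Langford and Shawe-Taylor (2002). The lower bounds adapt fingerprinting arguments (Hardt and Ullman, 2014; Steinke and Ullman, 2015, 2017). Here there is no adversarial analyst, so a fixed set of hard constraints has to play that role.

Section 2 defines the problem and the algorithm. Section 3.1 proves the error bound, and section 3.2 proves the lower bounds.

## 2 SEQUENTIAL LEARNING

Examples $z=(x,y)$, with $y\in\{-1,+1\}^T$, are drawn independently from a distribution $P$. The constraints specify a set $\mathcal Y(x)$ of legal outputs, which contains the true one. Sub-problem $t$ has features $x_t\in\mathbb R^{d_t}$, scaled so that $\|x_t\|\le1$. Its prediction is coordinate $t$ of the legal output $y'$ that maximizes $\frac12\sum_{j\le t}y'_j\langle w_j,x_j\rangle$. Equivalently, define the *offset*
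$$b_t(x)=\max_{y'\in\mathcal Y(x),\,y'_t=1}\tfrac12\sum_{j<t}y'_j\langle w_j,x_j\rangle-\max_{y'\in\mathcal Y(x),\,y'_t=-1}\tfrac12\sum_{j<t}y'_j\langle w_j,x_j\rangle ,$$
with $\max\emptyset=-\infty$. A candidate $u$ for $w_t$ predicts $+1$ if $\langle u,x_t\rangle+b_t(x)>0$, and $-1$ otherwise. We write $\operatorname{err}_t(u)$ for its error probability.

The margin of $u$ on $z$ is $\rho(u;z)=y_t(\langle u,x_t\rangle+b_t(x))$. We use two margin losses,
$$\ell_u(z)=I[\rho(u;z)<1],\qquad f_u(z)=I[\rho(u;z)<\tfrac12].$$
Both depend on $t$ and on the weights already learned. We write $Pg$ for the mean of a function $g$. Given radii $1\le r_t\le\sqrt n$, put
$$\operatorname{opt}_t=\inf_{\|u\|\le r_t}P\ell_u,\qquad R_t=Pf_{w_t}\ge\operatorname{err}_t(w_t),\qquad D_t=\Big(\sum_{j\le t}r_j^4\Big)^{1/2}.$$

Let $n\ge2$ and $\eta\in(0,1)$. The algorithm uses the parameters
$$\Lambda=3\ln\frac{40nT}{\eta},\qquad K=\lceil\log_2n\rceil,\qquad m=\lfloor n/K\rfloor,\qquad \varepsilon_k=2^{-k},$$
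$$\gamma_t=\frac{10\Lambda r_t}{\sqrt m},\qquad\lambda_t=\frac{\gamma_t}{100\Lambda},\qquad\nu_t=\min\Big\{\frac{\lambda_t}K,\ \frac{r_t^2}{17\Lambda D_t}\Big\}.$$
Note that $\Lambda\ge\max\{11,K\}$. Let $\kappa_t$ be the least $k\ge1$ with $\varepsilon_k<\gamma_t$, so that $\kappa_t\le K$. Let $\Pi_t$ be the Gaussian distribution $N(0,I/(8\Lambda))$ on $\mathbb R^{d_t}$.

We take $K$ disjoint parts of the sample, each of size $m$, and write $S_kg$ for the average of $g$ over part $k$. All classifiers are trained on part 1. Each further part checks the preceding one and is used more sparingly. Part $k$ carries a function $\theta_k(z)$, which defines the weighted average
$$\hat S_kg=S_k\big[(1+\varepsilon_k\operatorname{clip}(\theta_k))\,g\big],$$
where clip truncates to $[-1,1]$. All weights lie in $[\frac12,\frac32]$.

The procedure $\mathrm{Test}(t,k)$ looks for a classifier on which parts $k$ and $k+1$ disagree. It returns either *pass* or an *objection* $(u,s)$ with $s=\pm1$. Its output is drawn, after normalization, from the measure that gives mass 1 to *pass* and has density
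$$\exp\big(\lambda_tm\,[\,s(\hat S_kf_u-\hat S_{k+1}f_u)-2\gamma_t\,]\big)$$
with respect to $u\sim\Pi_t$ and a uniform sign $s$. Figure 1 gives the algorithm. If it aborts, the remaining weight vectors are set to zero.

```
θ_1 = ... = θ_K = 0,  V = 0
for t = 1 : T do
  repeat
    for k = 1 : κ_t − 1 do
      if Test(t,k) returns an objection (u,s) then
        θ_k     = θ_k     − s γ_t f_u / ε_k
        θ_{k+1} = θ_{k+1} + s γ_t f_u / (2 ε_k)
        V = V + γ_t² / ε_k²          { cost of the objection }
        if V > 2K then abort
      end if
    end for
  until a whole sweep over k brings no objection
  draw w_t from Π_t, restricted to ‖u‖ ≤ r_t + √d_t
       and reweighted by exp(−ν_t m Ŝ_1 f_u)
end for
```

Figure 1: Sequential learning with reweighting

## 3 ANALYSIS

We first bound the error of this algorithm and compare the result with the original bound. We then show that little room for improvement remains. Throughout, $C$ and $c$ denote positive absolute constants.

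### 3.1 ERROR BOUNDS

In our notation, the earlier result reads as follows.

**Theorem 1.** (Roth et al., 2009, Th. 3) *With probability $1-\eta$, weight vectors with $\|w_j\|\le r_j$ satisfy*
$$\operatorname{err}_t(w_t)\le\frac{L^{SL}}n+\sqrt{\frac Cn\Big(\ln\frac1\eta+\sum_{j\le t}r_j^2\ln n\Big)}.$$
*Here $L^{SL}$ counts the training examples on which prediction $t$ can be made wrong by changing the score of each output by at most its Hamming distance from the true output.*

One admissible change adds 1 to the score of every output with the wrong $y_t$. Hence every example with $\ell_{w_t}=1$ is counted by $L^{SL}$, and our margin loss is pointwise no larger than theirs.

**Theorem 2.** *For any constraints and any distribution, with probability at least $1-\eta$ the algorithm in Figure 1 does not abort, and the following hold for all $t$. Here $\hat S_1$ carries the weights used to draw $w_t$.*

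*(a) Every $u$ with $\|u\|\le r_t$ satisfies*
$$\operatorname{err}_t(u)\le\hat S_1\ell_u+C\Lambda^3\frac{r_t}{\sqrt n}.$$

*(b) The learned classifier satisfies*
$$\operatorname{err}_t(w_t)\le R_t\le\min\Big\{\operatorname{opt}_t,\ \min_{\|u\|\le r_t}\hat S_1\ell_u\Big\}+C\Lambda^3\Big(\frac{r_t}{\sqrt n}+\frac{D_t}n\Big).$$

*Proof.* Put $A_t=\lambda_tm\gamma_t=\Lambda r_t^2$. An objection costs between $400\Lambda^2/m$ and 1. Thus $V\le3K$ always, there are at most $n$ objections, and there are at most $K(T+n)$ tests.

Let $W$ be the transcript, consisting of all test outcomes and all weight vectors. It determines the course of the algorithm and the functions $\theta_k$ and $f_u$.

**Step 1: stability.** Fix $k$ and put $\tau=4\Lambda/\varepsilon_k$. Let $p,p'$ be the densities of $W$ for two samples that differ in one example of part $k$. We claim that
$$\int p^{1+\tau}(p')^{-\tau}\le e^\Lambda.\tag{1}$$

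Consider one random step, given the transcript so far. Changing the example multiplies the unnormalized density of its outcome by a factor $e^X$. The likelihood ratio of the step is therefore $L=e^{-X}\,\mathbb Ee^X$, with expectations taken under the first sample.

Suppose the step is a test involving part $k$. Then $X=0$ on *pass*, and $|X|\le a:=\frac32\lambda_t$ otherwise. Since $\gamma_t\le2\varepsilon_k$ for such a test, $\tau a=0.06\gamma_t/\varepsilon_k\le\frac18$. Let $b=4\tau^2a^2\le\tau a/2$, and let $O$ be the indicator of an objection. The inequality $x\le e^{x-1}$ gives
$$\mathbb E\,L^\tau e^{-bO}\le\exp\mathbb E\Big[O\big(\tau(e^X-1)+e^{-\tau X-b}-1\big)\Big]\le1.$$
For the last inequality, $e^x\le1+x+x^2$ on $[-1,1]$ bounds the inner parenthesis by $\tau a^2-b+(\tau a+b)^2\le0$. Moreover, $b$ is at most $0.06$ times the cost of the objection, so $\sum bO\le0.18K\le\Lambda/2$.

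Suppose instead that $k=1$ and the step draws $w_t$. Then $|X|\le a:=\frac32\nu_t$. Hoeffding's lemma, applied to both $\mathbb Ee^X$ and $\mathbb Ee^{-\tau X}$, gives $\mathbb EL^\tau\le e^{\tau^2a^2}=e^{144\Lambda^2\nu_t^2}$. Since
$$\sum_tr_t^4/D_t^2\le1+\ln(D_T^2/D_1^2)\le\Lambda,$$
these exponents sum to at most $\Lambda/2$. All other steps have $L=1$. Iterated conditioning proves (1).

**Step 2: what stability preserves.** For each $k$ there is a random variable $\Delta_k\ge0$, with $\mathbb E\Delta_k\le2me^{-\Lambda}$, such that
$$\mathbb E\exp\Big(\lambda m\big[Pg-S_k(g+\varepsilon_k|g|)\big]-\lambda\Delta_k\Big)\le e^{\lambda^2m/2}\tag{2}$$
for all $\lambda>0$ and every $[-1,1]$-valued function $g$ determined by $W$.

To see this, condition on the other parts and let $z_1,\dots,z_m$ be part $k$. Let $p_i$ be the density of $W$ given $z_{<i}$, and let $p_i^z$ be its density given also $z_i=z$. These are mixtures, with the same mixing measure, of pairs of densities covered by (1). The function $(p,p')\mapsto p^{1+\tau}(p')^{-\tau}$ is jointly convex, so $p_i$ and $p_i^z$ satisfy (1) in either order.

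Given $(W,z_{<i})$, the example $z_i$ has density $h_i(z)=p_i^z(W)/p_i(W)$ with respect to $P$. Put
$$\delta_i=P\big(|1-h_i|-\varepsilon_kh_i\big)_+,\qquad\Delta_k=\sum_i\delta_i.$$
The integrand is at most $I[h_i<e^{-\varepsilon_k/2}]+h_iI[h_i>e^{\varepsilon_k/2}]$. By (1) and Markov's inequality, each of these two terms has expectation at most $e^{\Lambda-\tau\varepsilon_k/2}=e^{-\Lambda}$. Finally,
$$Pg\le\mathbb E\big[(g+\varepsilon_k|g|)(z_i)\,\big|\,W,z_{<i}\big]+\delta_i .$$
The function $g+\varepsilon_k|g|$ takes values in an interval of length 2, so $m$ applications of Hoeffding's lemma give (2).

**Step 3: the algorithm does not abort.** Let $B_k$ be the sum of the absolute coefficients of all updates to $\theta_k$, so that $|\theta_k|\le B_k$ at termination. Consider the following events.

1. $\Delta_k\le1$ for all $k$. By Markov's inequality this fails with probability at most $2ne^{-\Lambda}$.
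2. Every objection has $s(\hat S_kf_u-\hat S_{k+1}f_u)\ge\gamma_t$, and in every passed test the unnormalized mass of the objections is at most $e^{A_t}$. Each test violates this with probability at most $2e^{-A_t}$.
3. At termination, $P\theta_k\le S_k(\theta_k+\varepsilon_k|\theta_k|)+\zeta B_k$ for all $k$, where $\zeta=2\sqrt{\Lambda/m}$. By (2) with $g=\theta_k/B_k$ and $\lambda=\sqrt{2\Lambda/m}$, event 1 holds and this event fails with probability at most $Ke^{-\Lambda}$.

Assume all three. Let $H$ be the function with $H(0)=0$ and $H'=\operatorname{clip}$. Define the potential
$$\Psi=\sum_kS_k\big[\theta_k/\varepsilon_k+H(\theta_k)\big],$$
which is initially zero. Since $H'$ is 1-Lipschitz, an objection changes $\Psi$ by at most
$$-\frac{\gamma_t}{\varepsilon_k^2}\,s(\hat S_kf_u-\hat S_{k+1}f_u)+\Big(\frac12+\frac18\Big)\frac{\gamma_t^2}{\varepsilon_k^2}\le-\frac38\,\frac{\gamma_t^2}{\varepsilon_k^2}.$$
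Hence $\Psi\le-3V/8$ at termination.

On the other hand, the updates preserve the identity $\sum_k\theta_k/\varepsilon_k\equiv0$, and $H(x)\ge|x|-\frac12$. Event 3 therefore gives
$$\Psi\ge\sum_k\frac{P\theta_k-\zeta B_k}{\varepsilon_k}-\frac K2=-\zeta\sum_k\frac{B_k}{\varepsilon_k}-\frac K2\ge-\frac V8-\frac K2 .$$
The last inequality holds because an objection adds $2\gamma_t/\varepsilon_k^2$ to $\sum_kB_k/\varepsilon_k$, and $\zeta\le\gamma_t/16$. The two estimates imply $V\le2K$, so there is no abort.

**Step 4: the weighted training set is accurate.** Fix $t$ and drop it from $A,\gamma,\lambda,\nu,\kappa,\Pi$. When $w_t$ is drawn, the last sweep has passed. By event 2,
$$\int e^{\lambda m|\hat S_kf_u-\hat S_{k+1}f_u|}\,d\Pi(u)\le2e^{3A}\qquad(k<\kappa).$$

Next apply (2) to part $\kappa$ with $g=\pm f_u$, and integrate over $u\sim\Pi$. Since $\lambda^2m/2\le A$, both resulting integrals are at most $e^{2A}$, except with probability $2e^{-\Lambda}$. We also have $|\hat S_\kappa f_u-S_\kappa f_u|\le\varepsilon_\kappa<\gamma$ and $\lambda\Delta_\kappa\le A$. Consequently
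$$\int e^{\lambda m|Pf_u-\hat S_\kappa f_u|}\,d\Pi(u)\le2e^{5A}.$$
The difference $\Gamma(u)=Pf_u-\hat S_1f_u$ telescopes into these $\kappa\le K$ differences. Convexity of the exponential yields
$$\int e^{(\lambda/K)m|\Gamma(u)|}\,d\Pi(u)\le e^{6A}.\tag{3}$$

**Step 5: individual classifiers.** For $\|u\|\le r_t$, let $Q_u$ be the law of $v\sim N(u,I/(8\Lambda))$ conditioned on $\|v-u\|^2\le d_t$ and $\langle v-u,u\rangle\le0$. This event has probability at least $\frac14$, so
$$dQ_u/d\Pi\le4e^{4\Lambda\|u\|^2}\le e^{5A}.$$
For each $x$ we have $Q_u(|\langle v-u,x_t\rangle|\ge\frac12)\le8e^{-\Lambda}\le1/n$. Thus, for every $z$,
$$I[\rho(u;z)\le0]-\tfrac1n\le\mathbb E_{Q_u}f_v(z)\le\ell_u(z)+\tfrac1n.\tag{4}$$
Jensen's inequality and (3) give $\mathbb E_{Q_u}|\Gamma|\le11K\gamma$. Together with (4), this shows $\operatorname{err}_t(u)\le\hat S_1\ell_u+11K\gamma+3/n$.

Let $Z$ be the normalizing constant in the draw of $w_t$. Since $\nu\le\lambda/K$, inequality (3) implies $\mathbb Ee^{\nu mR_t}\le e^{6A}/Z$, where the expectation is over this draw alone. Hence $\nu mR_t\le7A-\ln Z$, except with probability $e^{-\Lambda}$. Every $Q_u$ is supported in the ball from which $w_t$ is drawn, so Jensen's inequality gives $-\ln Z\le5A+\nu m\,\mathbb E_{Q_u}\hat S_1f_v$. Therefore
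$$R_t\le\mathbb E_{Q_u}\hat S_1f_v+\frac{12A}{\nu m}\le\min\{P\ell_u,\hat S_1\ell_u\}+11K\gamma+\frac2n+\frac{12A}{\nu m}.$$

Now $A/(\nu m)=\max\{K\gamma,\ 17\Lambda^2D_t/m\}$ and $m\ge n/(2\Lambda)$, which gives (a) and (b). The failure probabilities total at most $10n^2Te^{-\Lambda}\le\eta$. $\square$

To compare the two theorems, note that Theorem 1 is informative only when $\sum_{j\le t}r_j^2$ is at most of order $n$. In that range $D_t/n\le C\max_{j\le t}r_j/\sqrt n$, so Theorem 2 replaces the sum of the squared norms by their maximum. For equal radii, and up to logarithms, this gains a factor $\sqrt t$ and matches the complexity term of independent learning. The bound also becomes informative at about $r^2\sqrt t$ examples rather than $r^2t$. The logarithmic factors are larger, so the gain concerns long sequences.

The order of the sub-problems may also be learned. Let $u$ range over pairs consisting of a remaining sub-problem and a weight vector for it, and let $\Pi_t$ be the uniform mixture of the Gaussians. The density bound in Step 5 gains a factor $T\le e^A$, and nothing else changes. Part (b) then holds with the minimum taken over the remaining sub-problems as well.

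### 3.2 LOWER BOUNDS

We first show that the learner had to be changed. We run the SL Perceptron of Roth et al. (2009) in the given order with step size 4. The common step size does not affect its predictions.

**Theorem 3.** *Let $d\ge1$, $T\ge2$, $r_t=4\sqrt d$ for $t<T$, and $r_T=12\sqrt d$. There is a problem on which $\operatorname{opt}_t=0$ for all $t$ whenever the earlier weights have norm at most $8\sqrt d$. On this problem the SL Perceptron has $\|w_t\|\le r_t$ and $L^{SL}=0$ at stage $T$, but with probability at least $\frac12$,*
$$\operatorname{err}_T(w_T)\ge\tfrac18\min\{1,\ d(T-1)/n\}.$$

*Proof.* All true labels are $+1$. There are $N=d(T-1)$ inputs $(j,k)$ with $j<T$ and $k\le d$, each of probability $1/(4\max\{n,N\})$. Input $(j,k)$ has $x_j$ equal to the $k$-th unit vector, $x_T=1$, and all other features zero. Its only legal output besides the true one flips $y_j$ and $y_T$ together. The remaining probability lies on an input with a single legal output. The all-ones vector shows $\operatorname{opt}_j=0$ for $j<T$, and $u=r_T$ shows $\operatorname{opt}_T=0$.

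The Perceptron sets $w_{j,k}=4$ if $(j,k)$ is in the sample, and $w_{j,k}=0$ otherwise. At stage $T$ the offset of $(j,k)$ is $w_{j,k}$. Hence no update occurs, $L^{SL}=0$, and every unseen input is misclassified. The expected fraction of inputs seen is at most $\frac14$, and Markov's inequality completes the proof. $\square$

At $n=dT$ with $T\ge144$, the Perceptron therefore has constant error with probability at least $\frac12$. On the same problem, Theorem 2 gives error $O(\Lambda^3/\sqrt T)$.

From now on all radii equal $r$. Call a run *$\alpha$-successful* if
$$\|w_t\|\le2r\quad\text{and}\quad R_t\le\operatorname{opt}_t+\alpha\qquad\text{for all }t.$$
When all $d_t\le r^2$, Theorem 2 guarantees this with $\alpha=C\Lambda^3(r/\sqrt n+r^2\sqrt T/n)$.

Call a learner *sequential* if it fixes $w_1,\dots,w_T$ in this order and learns about the constraints only through the offsets. It sees all features and labels of the sample in advance, and receives the sample values of $b_t$ at stage $t$. Both the Perceptron above and Figure 1 are sequential.

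**Theorem 4.** *Let $T\ge C$ and $20\le r\le\sqrt n$. There are constraints and features with $d_t\le r^2$ such that every sequential learner, on some distribution, fails with probability at least $c$ to be $\alpha$-successful for*
$$\alpha=c\min\Big\{1,\ \frac r{\sqrt n}+\frac{r^2\sqrt T}n\Big\}.$$

*Proof.* It suffices to treat the two terms separately. Let $d=\lfloor r^2\rfloor$. Every labeling of $d$ orthonormal vectors is realized with margin 1 by some $\|u\|\le r$. Agnostic learning of all labelings of $d$ points to excess error $\alpha$, with failure probability $\delta$, needs $d/(320\alpha^2)$ examples when $\alpha,\delta<1/64$ (Anthony and Bartlett, 1999, Th. 5.2). Applied to an unconstrained first stage, this gives the first term.

**Conventions.** These also apply to the next proof. Put $\beta=1/1000$. *Ordinary* inputs have total probability $\pi\le\beta$, *anchors* have the rest, and $\alpha=\pi/1000$.

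A *helper* variable has a scalar feature. On anchors it is unconstrained, with feature $1/r$ and label $+1$. At its stage $\operatorname{opt}_t\le\pi$, while a weight below $r/2$ gives $R_t\ge1-\pi$. Success therefore forces every helper weight into $[r/2,2r]$.

Each constraint restricts one variable in terms of earlier ones and leaves it at least one value, so every legal prefix extends to a legal output. Unused variables are fixed to $+1$.

A *random bias* is a variable $\mu$ with $(1+\mu)/2\sim\mathrm{Beta}(\beta,\beta)$. After $N$ independent signs $c_i$ of mean $\mu$ are observed, its posterior mean is $\hat\mu=\sum_ic_i/(N+2\beta)$. We shall use
$$\mathbb E(1-|\mu|)\le\mathbb E(1-\mu^2)\le2\beta,\qquad\sum_i(c_i-\hat\mu)=2\beta\hat\mu.\tag{5}$$
We bound the probability of success on average over random biases, which gives the same bound for some fixed distribution.

**Construction.** Let $J=\lfloor(T-1)/4\rfloor\ge100$ and $\pi=\beta\min\{1,d\sqrt J/(100n)\}$. The output consists of a variable $o$ followed by $J$ rounds $(g_j,h_j,q_j,v_j)$, where $g_j,h_j,v_j$ are helpers. There is one anchor, on which all other variables are fixed to $+1$.

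An ordinary input consists of a block $k\le d$ and signs $\sigma_j,c_j,e_j$ for $j\le J$. Its feature for $o$ is zero. Its features in each round are $1/r$, $4/r$, the $k$-th unit vector, and $20/r$. Its true output has $o=+1$ and rounds $(-1,-1,\sigma_j,+1)$. The constraints are:

- $q_j=\sigma_j$ whenever $h_j=+1$ and either $o=-1$ or $c_j\ne\sigma_j$;
- $v_j=+1$ exactly when $h_j=-1$ and either $g_j=-1$ or $q_j=-oe_j$.

Draw independent random biases $\mu_{jk}$. The block of an ordinary input is uniform, and given the block its rounds are independent. The sign $c_j$ has mean $\mu_{jk}$. Given $c_j$, the sign $e_j$ has mean $(c_j-\mu_{jk})/2$, so it is marginally uniform. The sign $\sigma_j$ is uniform and independent of both.

**Offsets.** Suppose the helper weights lie in $[r/2,2r]$. The four inner products of a round then satisfy $s_g\in[\frac12,2]$, $s_h\in[2,8]$, $s_q\in\mathbb R$ and $s_v\ge10\ge s_g+s_h$. An assignment with $v_j=-1$ scores at most $|s_q|/2$, which is no better than $(-1,-1,\operatorname{sign}s_q,+1)$. The best score of the round, given $o$, is therefore
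$$\tfrac12\big(s_v-s_h+\max\{s_g-oe_js_q,\ |s_q|-s_g\}\big).$$
Let $a_{jk}$ be $s_q$ truncated to $[-s_g,s_g]$. It follows that after round $j$ the best prefix with $o=-1$ leads the best prefix with $o=+1$ by $G_j=\sum_{l\le j}e_la_{lk}$.

The offsets at $g_j$ and $h_j$ vanish. The offset $b$ at $q_j$ satisfies
$$\sigma_jb=\begin{cases}s_h,&c_j\ne\sigma_j,\\ \min\{s_h,(G_{j-1})_+\},&c_j=\sigma_j.\end{cases}\tag{6}$$
This offset never depends on $e_j$, and it does not depend on $c_j$ when $G_{j-1}\ge8$.

**Success requires correlation.** Let $I_j$ indicate that all helper weights before $q_j$ lie in $[r/2,2r]$ and that $R_t\le\operatorname{opt}_t+\alpha$ held at $q_1,\dots,q_{j-1}$. Success implies $I_J=1$. Define
$$M=\frac1{dJ}\sum_{j,k}\mathbb E[I_j\mu_{jk}a_{jk}],\qquad\xi_j=\frac1d\sum_k(1-|\mu_{jk}|).$$
Let $F_j$ be the fraction of blocks in which $\operatorname{sign}(\mu_{jk})s_q<\frac12$ in round $j$.

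Assume $I_j=1$ and consider the stage of $q_j$. By (6), the vector $u=(\operatorname{sign}\mu_{jk})_k$ has margin at least 1 whenever $c_j=\operatorname{sign}\mu_{jk}$. Thus $\operatorname{opt}_t\le\pi\xi_j/2$.

A fresh input in block $k$ has $G_{j-1}\le0$ with probability at least $\frac12$, by symmetry. Independently, it has $c_j=\sigma_j=\operatorname{sign}\mu_{jk}$ with probability at least $\frac14$. When both occur its offset is zero, so $R_t\ge\pi F_j/8$.

Hence $F_j\le4\xi_j+8\alpha/\pi$ for all but at most one $j$ with $I_j=1$. For every such $j$, with no exception, $\frac1d\sum_k\mu_{jk}a_{jk}\ge\frac12-\frac52F_j-2\xi_j$. Using (5),
$$M\ge\tfrac12\Pr(I_J=1)-\tfrac52\big(\tfrac1J+8\beta+\tfrac{8\alpha}\pi\big)-4\beta\ge\tfrac12\Pr(I_J=1)-0.07.\tag{7}$$

**The sample limits correlation.** For each ordinary training example $i$, with block $k_i$, put $X_{ji}=\sum_{l\le j}I_le_{li}a_{lk_i}$. Call $i$ *visible* in round $j$ if $X_{j-1,i}<8$.

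Condition on the features, the labels, the learner's coins, all biases and signs of earlier rounds, and the signs $c_{ji}$ of the visible examples. By (6), this determines $I_ja_{jk}$. Let $\hat\mu_{jk}$ be the conditional mean of $\mu_{jk}$. The conditional mean of $e_{ji}$ is $(c_{ji}-\hat\mu_{jk_i})/2$ for a visible example and zero for any other. Summing with (5) gives
$$\mathbb E\sum_iX_{Ji}=\beta dJM.$$

The increments of $X_{ji}$ are at most 2 in absolute value, and they have conditional mean zero whenever $X_{j-1,i}\ge8$. Since $(x+\delta)_+^2\le(x_++\delta)^2$, we get $\mathbb E(X_{Ji}-8)_+^2\le4J$, conditionally on the features. Therefore
$$\beta dJM\le\pi n(8+2\sqrt J)\le3\pi n\sqrt J.$$
So $M\le0.03$, and (7) bounds the probability of success by $\frac15$. $\square$

An arbitrary learner can read the whole set $\mathcal Y(x)$ of every training input and choose all weights together. This would reveal the hidden signs above, so a different construction is needed.

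**Theorem 5.** *Theorem 4 holds for arbitrary learners with $\alpha=c\min\{1,\ r/\sqrt n+\sqrt T/n\}$.*

*Proof.* Only the second term needs proof. Let $J=\lfloor T/8\rfloor\ge10^4$, $Z=10\sqrt J$ and $\pi=\beta\min\{1,\sqrt J/(3000n)\}$.

**Construction.** There are $2J$ rounds $(h_j,q_j,v_j,p_j)$, with helpers $h_j,v_j$. An ordinary input consists of independent uniform signs $\sigma_j$ and, independently of them, a table. The table assigns a vote $c(\omega)\in\{-1,0,1\}$ to every sign string $\omega$ of length below $2J$. There are two equally likely anchors, indexed by a sign $\sigma$. Each round is specified as follows.

| | Features | True labels | Constraints |
|---|---|---|---|
| Ordinary | $4/r,\ \frac14,\ 16/r,\ 1$ | $-1,\sigma_j,+1,\sigma_j$ | $v_j=-h_j$; $q_j=\sigma_j$ if $h_j=+1$ and $c(p_1\dots p_{j-1})\ne\sigma_j$ |
| Anchor | $1/r,\ 1,\ 1/r,\ \frac14$ | $+1,\sigma,+1,\sigma$ | $p_j=\sigma$ if $q_j\ne\sigma$ |

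Let $a_j$ be the sign of the weight of $q_j$. We claim that on a successful run, as long as at least half of the ordinary inputs have $c(a_{<j})\ne0$, the weights of $q_j$ and $p_j$ both have sign $a_j$ and magnitude at least 2, and
$$a_j\,\mathbb E\,c(a_{<j})\ge-2\alpha/\pi,\tag{8}$$
where the expectation is over a fresh ordinary input.

Assume the claim before round $j$. Since $s_v\ge8\ge s_h\ge2$, each earlier triple $(h,q,v)$ is optimized with $h=-1$, at a score independent of the $p$-variables. The best string $p_{<j}$ is $a_{<j}$, and all others trail by at least 2. So the offset at $q_j$ is zero if $c(a_{<j})=\sigma_j$, and otherwise $\sigma_jb\ge2$.

Call the former inputs *voters*. For either sign $s$, the weight $4s$ loses exactly one anchor and the voters with label $-s$. The learner loses at least one anchor and the voters with label $-a_j$. If its weight has magnitude below 2, it loses all voters, an excess of at least $\pi/8$. This proves (8) and the claim for $q_j$.

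At $p_j$, every weight loses at least half of the ordinary inputs. The weight $4a_j$ loses exactly half of them and neither anchor. The learner must therefore keep the anchor $\sigma=a_j$, whose offset is zero. This proves the claim for $p_j$.

**The tables.** Give each string $\omega$ of even length an independent random bias $\mu_\omega$. A table is generated down the tree of strings, using a counter $X$ that starts at zero.

- At even length, if $X>3Z$, this vote and all votes below it are zero.
- Otherwise, at even length, $c(\omega)$ is a fresh sign of mean $\mu_\omega$, and appending $a$ to $\omega$ adds $a\,c(\omega)$ to $X$.
- At odd length the vote is $\operatorname{sign}X$, and appending $a$ subtracts $a$ from $X$.

Let $\mu_1,\dots,\mu_J$ be the biases along the learner's string $a$, and put $\bar X_l=\sum_{j\le l}(\mu_ja_{2j-1}-a_{2j})$. For a fresh input, the counter minus $\bar X_l$ is a martingale of variance at most $J$, stopped when the votes are switched off. By Kolmogorov's inequality it stays in $(-Z,Z)$ for 99% of inputs.

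On a successful run $|\bar X_l|\le Z+1$ for all $l$, by induction. While the bound holds, these 99% keep voting, so (8) applies. If $|\bar X_{l-1}+\mu_la_{2l-1}|\ge Z$, they all vote for its sign, and (8) forces $a_{2l}$ to equal that sign. Otherwise the bound for $l$ is immediate. At strings of even length, (8) also gives $\mu_la_{2l-1}\ge-0.01$.

By (5), $\Pr(|\mu|<\frac12)\le3\beta$. So except with probability $4^J2^J(3\beta)^{J/2}\le2^{-J}$, at least half of the biases along every string have magnitude at least $\frac12$. Success then implies $\sum_l\mu_la_{2l-1}\ge J/5$.

**The sample is too small.** Condition on the whole sample and the learner's coins, which fixes $a$. The likelihood of the tables factorizes over strings. The biases therefore remain independent, and each posterior mean $\hat\mu_l$ satisfies (5) with the non-zero votes at its own string. By Kolmogorov's inequality, all partial sums of $(\mu_l-\hat\mu_l)a_{2l-1}$ lie in $[-Z,Z]$ with probability at least $0.99$.

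Suppose these events hold and the run is successful. Let $N$ be the number of ordinary training examples, and let example $i$ cast non-zero votes $c_{1i},\dots,c_{l_ii}$ at the even-length prefixes of $a$. Its counter after round $2l_i$ is at most $3Z+2$, so
$$\sum_{l\le l_i}(c_{li}-\hat\mu_l)a_{2l-1}\le(3Z+2)+(Z+1)+Z\le6Z.$$
Summing over $i$ and using (5) gives
$$6ZN\ge2\beta\sum_l\hat\mu_la_{2l-1}\ge2\beta(J/5-Z).$$
Hence $N\ge\beta\sqrt J/300$. Since $\mathbb EN\le\beta\sqrt J/3000$, success has probability at most $0.1+0.01+2^{-J}<\frac15$. $\square$

## 4 CONCLUSIONS

A sequential learner can use all earlier classifiers through the constraints while paying, at order $1/\sqrt n$, only for the current one. For equal radii, the rate $r/\sqrt n+r^2\sqrt T/n$ is optimal up to logarithmic factors among sequential learners that meet the same norm and margin guarantees. It is optimal in this sense among all learners when $r$ is fixed or $n\ge r^2T$.

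Two questions remain open. We do not know whether arbitrary learners need the factor $r^2$ in the second term. Also, the algorithm samples from distributions defined by a non-convex loss, and we make no claim about its running time.
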